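# A Counting Proof of Consistency for Spectral Support Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the universal consistency theorem of De Vito, Rosasco and Toigo for the Tikhonov estimator of the support of a probability distribution. The data are i.i.d., and the kernel is measurable, equals one on the diagonal, distinguishes points and has a separable reproducing kernel Hilbert space. We show that the estimator converges almost surely, uniformly on compact sets, whenever the regularization parameter tends to zero. The proof expands one squared norm and applies the pigeonhole principle in a ball. Its only probabilistic ingredient is the strong law of large numbers for frequencies. Hausdorff convergence of the estimated sets on a compact set follows if the kernel separates the support and the threshold tends to zero while dominating the estimation error.

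## 1 Introduction

This paper is concerned with recovering, from a random sample, the region on which a probability distribution lives. De Vito, Rosasco and Toigo [1] proposed a kernel method for this problem that needs neither a density nor a reference measure. For suitable kernels the support is the set where a certain function $F_\rho$ equals one, and they estimate $F_\rho$ by a function $F_n$ computed from the regularized kernel matrix. Their main theorem concerns Tikhonov regularization. Under Assumption 1 below and complete regularity of the kernel, it states that $F_n\to F_\rho$ almost surely, uniformly on compact sets, provided that

$$\lambda_n\to0\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\log n}{\lambda_n\sqrt n}<\infty. \tag{1}$$

The analysis in [1] and in its journal version [2] compares an empirical operator $T_n$ with the integral operator $T$ of the kernel. It identifies the null space of $T$, controls an approximation error by the spectral theorem, and controls a sample error by a perturbation bound and a concentration inequality for Hilbert–Schmidt operators.

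Later work showed that regularization is not statistically necessary. Rudi, Canas and Rosasco [3] obtained subspace error bounds from operator Bernstein inequalities. Rudi, De Vito, Verri and Odone [4] proved Hausdorff consistency for kernel PCA and for low-pass filters. The shortest operator argument we know uses monotonicity in $\lambda$ to reduce to a fixed parameter (to our recollection, [4] proceeds in this way). That argument avoids the second condition in (1), but still needs $T$, its null space, its spectral decomposition, a perturbation bound and a law of large numbers for operators.

The proof given here needs none of these. It rests on two observations about the residual operator $R_n=\lambda_n(T_n+\lambda_nI)^{-1}$.

- If a ball $B$ contains a fraction $\rho_n(B)>0$ of the sample, then the pigeonhole principle gives
$$\|R_nK_z\|\le\operatorname{diam}B+\sqrt{\lambda_n/\rho_n(B)}\qquad\text{for all }z\in B.$$
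Hence $R_nK_z\to0$ at each point $z$ of the support.
- The error at an arbitrary point, on or off the support, is at most $\|R_nh\|$ for some $h$ in the closed span of these vectors $K_z$. Since the $R_n$ are linear contractions, it also tends to zero.

Only $\lambda_n\to0$ is used. In view of [3, 4] we claim no priority for this weakening of (1); the contribution is the proof.

The ingredients have precedents. The function $1-F_n$ is the posterior variance of a Gaussian process with noise variance $n\lambda_n$. Lederer, Umlauft and Hirche [5] bound posterior variances by counting the samples in a ball, and Koepernik and Pfaff [6] prove that they vanish in metric spaces when the design is sufficiently dense. Those results concern points approached by the sample, whereas here the limit must also be identified away from it. For noise-free interpolation, Vazquez and Bect [7] identify that limit through the distance to a closed span. The principle that a function of bounded norm cannot be large at a point and small nearby underlies the regularized Christoffel function of Pauwels, Bach and Vert [8]. Checking the convergence of contractions on a spanning set is familiar from Riesz's proof of the mean ergodic theorem [9].

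Section 2 fixes the setting and Section 3 defines the estimators. Section 4 states the results, and Section 5 gives two examples marking their limits. Complete proofs are in the supplementary material at the end, where Part B is the whole proof of the main theorem.

## 2 Reproducing kernels and the support

This section recalls the framework of [1]. Let $(X,\rho)$ be a probability space and $\mathcal H$ a real or complex reproducing kernel Hilbert space on $X$ with kernel $K$. Write $K_x=K(\cdot,x)$, so that $f(x)=\langle f,K_x\rangle$ for $f\in\mathcal H$.

**Assumption 1.** The space $\mathcal H$ is separable, $K$ is measurable, $K(x,x)=1$ for all $x$, and $K_x\ne K_y$ whenever $x\neq y$.

All topological notions refer to the metric $d(x,y)=\|K_x-K_y\|$. By the Cauchy–Schwarz inequality,

$$|f(x)-f(y)|\le\|f\|\,d(x,y). \tag{2}$$

The space $X$ is separable because it embeds isometrically in $\mathcal H$. Let $\mathcal B$ be the countable base of open balls with rational radii and centres in a fixed countable dense set. These balls are measurable, since $d(x,y)^2=2-2\operatorname{Re}K(x,y)$. The *support* of $\rho$ is

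$$X_\rho=X\setminus\bigcup\{B\in\mathcal B:\rho(B)=0\}.$$

It is closed and has measure one. It is the smallest such set, because every open null set is a union of null members of $\mathcal B$.

Let $\mathcal H_\rho$ be the closed span of $\{K_z:z\in X_\rho\}$, let $P$ be the orthogonal projection onto it, and put $Q=I-P$. The range of $Q$ consists of the functions in $\mathcal H$ that vanish on $X_\rho$. The function to be estimated is

$$F_\rho(x)=\langle PK_x,K_x\rangle=1-\|QK_x\|^2. \tag{3}$$

**Definition 1** ([1]). The space $\mathcal H$ *separates* a set $D\subset X$ if, for each $x\notin D$, some $f\in\mathcal H$ vanishes on $D$ but not at $x$. It is *completely regular* if it separates every closed set.

The next fact, also from [1], is needed only to pass from functions to sets.

**Proposition 1.** *Under Assumption 1, $F_\rho$ is continuous and equals one on $X_\rho$. If $\mathcal H$ separates $X_\rho$, then $F_\rho<1$ outside $X_\rho$.*

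## 3 Spectral Estimators and Their Residuals

Let $x_1,x_2,\dots$ be i.i.d. with law $\rho$, and let $\rho_n(B)=\frac1n\#\{i\le n:x_i\in B\}$. Define

$$T_nf=\frac1n\sum_{i=1}^nf(x_i)K_{x_i},\qquad\text{so that}\qquad\langle T_nf,f\rangle=\frac1n\sum_{i=1}^n|f(x_i)|^2.$$

The operator $T_n$ is self-adjoint, has finite rank and satisfies $0\le T_n\le I$.

### 3.1 The Tikhonov Estimator

For $\lambda_n>0$, the estimator of [1] is

$$F_n(x)=\langle(T_n+\lambda_nI)^{-1}T_nK_x,K_x\rangle. \tag{4}$$

In matrix form it reads $\mathbf k_x^*(\mathbf K_n+n\lambda_nI)^{-1}\mathbf k_x$, where $\mathbf K_n=(K(x_i,x_j))_{i,j\le n}$ and $\mathbf k_x=(K(x_i,x))_{i\le n}$. We work with the self-adjoint residual operator:

$$R_n=\lambda_n(T_n+\lambda_nI)^{-1},\qquad 1-F_n(x)=\langle R_nK_x,K_x\rangle. \tag{5}$$

### 3.2 Other Filters

More generally, a *filter* is a function $r_n:[0,1]\to[0,1]$ with $r_n(0)=0$. It defines

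$$F_n(x)=\langle r_n(T_n)K_x,K_x\rangle,\qquad R_n=I-r_n(T_n). \tag{6}$$

Tikhonov regularization corresponds to $r_n(\sigma)=\sigma/(\sigma+\lambda_n)$.

## 4 Theoretical Analysis: Consistency by Counting

The main result contains Theorem 1 of [1].

**Theorem 1.** *Let Assumption 1 hold. With probability one, for every sequence of positive numbers $\lambda_n\to0$ and every compact $C\subset X$, the Tikhonov estimator (4) satisfies*

$$\lim_{n\to\infty}\ \sup_{x\in C}|F_n(x)-F_\rho(x)|=0. \tag{7}$$

Three remarks are in order. First, the exceptional null set does not depend on $(\lambda_n)$, so the parameter may be chosen from the data. Second, the condition $\lambda_n\to0$ is necessary, because $F_n\le1/(1+\lambda_n)$ while $F_\rho=1$ on the support. Third, independence is used only for the convergence of frequencies. By Birkhoff's ergodic theorem, the result therefore holds for every stationary ergodic sample with marginal $\rho$.

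Although the theorems of [1] are stated for Tikhonov regularization, a larger class of filters is introduced there and analysed in [2]. Case (ii) of the following extension covers that class, with the parameter choice of [2].

**Proposition 2.** *Let Assumption 1 hold, and let $F_n$ be given by (6) for a deterministic sequence of filters. Suppose that either*

*(i) $\omega_n:=\sup_{0\le\sigma\le1}\sigma(1-r_n(\sigma))^2\to0$, or*

*(ii) $r_n\to1$ pointwise on $(0,1]$, and $r_n$ is $L_n$-Lipschitz with $\sup_nL_n\log n/\sqrt n<\infty$.*

*Then, with probability one, (7) holds for every compact $C\subset X$.*

Case (i) has the same proof as Theorem 1. It includes the spectral cut-off $\min\{1,\sigma/\lambda_n\}$ and the kernel PCA filter $\mathbf 1_{\{\sigma>\lambda_n\}}$ when $\lambda_n\to0$, since both have $\omega_n\le\lambda_n$. It also includes the Landweber filter $1-(1-\sigma)^{m_n}$ when $m_n\to\infty$, since then $\omega_n\le1/m_n$. Case (ii) is the only place in our proofs where the integral operator appears.

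To estimate the support itself, choose thresholds $\tau_n\ge0$ and set

$$X_n=\{x\in X:F_n(x)\ge1-\tau_n\}.$$

Sets are compared in the Hausdorff distance

$$d_H(A,A')=\max\Big\{\sup_{a\in A}d(a,A'),\ \sup_{a'\in A'}d(a',A)\Big\},$$

with $d(x,\emptyset)=\infty$ and $d_H(\emptyset,\emptyset)=0$.

**Theorem 2.** *Let Assumption 1 hold and let $\mathcal H$ separate $X_\rho$, as it does when it is completely regular. Let $C\subset X$ be compact and put $e_n=\sup_{x\in C}|F_n(x)-F_\rho(x)|$. Suppose that, almost surely, $\tau_n\to0$ and $e_n\le\tau_n$ for all large $n$. The latter holds in particular if $\limsup_ne_n/\tau_n<1$. Then*

$$\lim_{n\to\infty}d_H(X_n\cap C,X_\rho\cap C)=0\qquad\text{almost surely.}$$

This is the passage to sets made in Theorem 2 of [1]. Its proof is a standard compactness argument, included for completeness. As in [1], the admissible thresholds depend on the unknown error $e_n$.

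## 5 Two Examples

The first example shows that the threshold condition in Theorem 2 cannot be relaxed to $\limsup_ne_n/\tau_n\le1$. Let $X=C$ be a single point and let $\lambda_n\to0$. Then $F_\rho=1$ and the Tikhonov estimator is $F_n=1/(1+\lambda_n)$. For $\tau_n=\lambda_n/(1+2\lambda_n)$ we have $e_n/\tau_n\to1$, yet $X_n$ is empty for every $n$.

The second shows that compactness cannot be dropped from Theorem 1, even if the kernel vanishes at infinity. Let $X=\mathbb R$, let $K(x,y)=e^{-|x-y|}$ and let $\rho$ be the standard Gaussian measure. Then $F_\rho\equiv1$. For fixed $n$, the matrix form of (4) gives $F_n(x)\to0$ as $|x|\to\infty$, so $\sup_X|F_n-F_\rho|=1$. The extension to $C=X$ suggested in a comment after Theorem 2 of [1] thus requires a further hypothesis.

## 6 Conclusions

Under Assumption 1, consistency of the Tikhonov estimator on compact sets comes down to one property of the sample: it lies in the support, and it visits every open ball meeting the support with positive frequency. Counting gives convergence on the support, and linearity carries it to the rest of the space. The argument gives no rate off the support. For rates under additional assumptions on the distribution, see [2, 3].

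## Supplementary Material

### A Proof of Proposition 1

Continuity follows from (3), and $QK_x=0$ for $x\in X_\rho$. Suppose that $f\in\mathcal H$ vanishes on $X_\rho$ and $f(x)\ne0$. Then $f=Qf$, so $0\ne f(x)=\langle f,QK_x\rangle$. Hence $QK_x\ne0$ and $F_\rho(x)<1$. ∎

### B Proof of Theorem 1

With probability one, all the $x_i$ lie in $X_\rho$ and, by the strong law of large numbers, $\rho_n(B)\to\rho(B)$ for each of the countably many $B\in\mathcal B$. Fix such a sample and any positive sequence $\lambda_n\to0$.

**Step 1: points of the support.** Let $\|h\|\le1$ and $f=R_nh$, that is, $h=f+\lambda_n^{-1}T_nf$. Expanding $\|h\|^2$ gives $1\ge\|f\|^2+2\lambda_n^{-1}\langle T_nf,f\rangle$. Therefore

$$\|f\|\le1\qquad\text{and}\qquad\frac1n\sum_{i=1}^n|f(x_i)|^2\le\lambda_n. \tag{8}$$

In particular, $\|R_n\|\le1$.

Let $z\in X_\rho$ and let $B\in\mathcal B$ contain $z$. Then $\rho(B)>0$, so $\rho_n(B)>0$ for large $n$. By (8), one of the $n\rho_n(B)$ indices $i\le n$ with $x_i\in B$ satisfies $|f(x_i)|^2\le\lambda_n/\rho_n(B)$. By (2),

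$$|\langle h,R_nK_z\rangle|=|f(z)|\le\operatorname{diam}B+\sqrt{\lambda_n/\rho_n(B)}.$$

Taking the supremum over $h$ and then letting $n\to\infty$ gives $\limsup_n\|R_nK_z\|\le\operatorname{diam}B$. Since $B$ can be chosen arbitrarily small, $R_nK_z\to0$.

**Step 2: all points.** Because $\|R_n\|\le1$, the set $\{h\in\mathcal H:R_nh\to0\}$ is a closed linear subspace. By Step 1 it contains $\mathcal H_\rho$. Hence

$$u_n(x):=\|R_nPK_x\|\to0\qquad\text{for every }x\in X.$$

Functions in the range of $Q$ vanish at the sample points, so $T_nQ=0$ and $R_nQ=Q$. Thus $R_n-Q=R_nP$, and (3) and (5) give

$$|F_\rho(x)-F_n(x)|=|\langle(R_n-Q)K_x,K_x\rangle|\le u_n(x).$$

Each $u_n$ is 1-Lipschitz. Given $\varepsilon>0$ and a finite $\varepsilon$-net $N$ of the compact set $C$, we therefore have $\sup_Cu_n\le\varepsilon+\max_Nu_n$, and the right side tends to $\varepsilon$. This proves (7). ∎

### C Proof of Proposition 2

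For any filter, $R_n=I-r_n(T_n)$ is a self-adjoint contraction that acts as the identity on $\ker T_n$. Step 2 of Part B therefore applies as soon as, almost surely, $R_nv\to0$ for all $v$ in a set with closed span $\mathcal H_\rho$.

*Case (i).* Diagonalizing $T_n$ gives $R_nT_nR_n\le\omega_nI$. So (8) holds with $\omega_n$ in place of $\lambda_n$, and the rest of Step 1 is unchanged.

*Case (ii).* Define $T$ by $\langle Tf,g\rangle=\int f\bar g\,d\rho$. It is positive with trace $\int K(x,x)\,d\rho(x)=1$, hence compact. We have $Tf=0$ exactly when the closed set $\{f=0\}$ has measure one, that is, when $f$ vanishes on $X_\rho$. So $\ker T=\mathcal H_\rho^\perp$, and $\mathcal H_\rho$ has a countable orthonormal basis of eigenvectors of $T$ with eigenvalues in $(0,1]$.

Let $v$ be a vector of this basis, with $Tv=\sigma v$. Expanding $v$ in an eigenbasis of $T_n$ and using the Lipschitz condition gives

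$$\|R_nv\|\le1-r_n(\sigma)+\|r_n(T_n)v-r_n(\sigma)v\|\le1-r_n(\sigma)+L_n\|T_nv-\sigma v\|. \tag{9}$$

Here $T_nv-\sigma v=\frac1n\sum_{i\le n}\xi_i$, where the vectors $\xi_i=v(x_i)K_{x_i}-\sigma v$ are independent, centred and of norm at most 2.

We use Kolmogorov's convergence criterion: in a separable Hilbert space, a series of independent centred random vectors $\eta_i$ with $\sum_i\mathbb E\|\eta_i\|^2<\infty$ converges almost surely. (The series converges in $L^2$, and the Lévy–Itô–Nisio theorem [10, Chapter 6] gives almost sure convergence.) Apply it to $\eta_i=\xi_i/(\sqrt i\log i)$ for $i\ge2$. Kronecker's lemma then gives

$$\|T_nv-\sigma v\|=o(\log n/\sqrt n)\qquad\text{almost surely.}$$

By (9), $R_nv\to0$ almost surely, simultaneously for the countably many basis vectors $v$. ∎

### D Proof of Theorem 2

Fix a sample for which the hypotheses hold. Since $F_\rho=1$ on $X_\rho$, for all large $n$ we have

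$$X_\rho\cap C\ \subset\ X_n\cap C\ \subset\ \{x\in C:F_\rho(x)\ge1-2\tau_n\}. \tag{10}$$

For $\varepsilon>0$, the set $C_\varepsilon=\{x\in C:d(x,X_\rho\cap C)\ge\varepsilon\}$ is compact and disjoint from $X_\rho$. By Proposition 1, there is $\delta>0$ with $F_\rho\le1-\delta$ on $C_\varepsilon$. Once $2\tau_n<\delta$, the second inclusion in (10) shows that $X_n\cap C$ misses $C_\varepsilon$. Together with the first inclusion, this gives $d_H(X_n\cap C,X_\rho\cap C)\le\varepsilon$. The case $X_\rho\cap C=\emptyset$ is included: then $C_\varepsilon=C$, and $X_n\cap C$ is eventually empty. ∎
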